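# Counting the BDD Nodes of Integer Encodings, One Flip at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao et al. (2023) showed that a distribution on $b$-bit integers compiles to a binary decision diagram (BDD) of size $\Theta(b2^b)$ under a sequential encoding and $\Theta(2^b)$ under a bitwise encoding. Their proof writes down a diagram for each encoding and verifies each by a separate induction. We replace both arguments with one observation: in either encoding, a coin flip that chooses among $m$ remaining values labels exactly $\lceil\log_2 m\rceil$ nodes. The proof is two short lemmas and a sum, and it recovers the exact node counts.

## 1 Introduction

Probabilistic programming languages such as Dice [Holtzen et al., 2020] perform exact inference by compiling a program to a BDD whose variables are the program's coin flips. The size of this BDD governs the cost of inference, so it matters how a random integer is built from flips. The main theorem of Cao et al. [2023], their Proposition 1, compares two constructions, CATEG_INT and BITWISE_INT, and shows that the second is smaller by a factor of order $b$.

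Our first contribution is a simpler proof of this theorem, including the exact sizes and the correctness of both encodings. It treats the two encodings together and counts the nodes of the reduced BDD without working out its edges. The only outside result it uses is the canonicity of reduced BDDs, on which the original proof also relies.

Our second contribution is a by-product: BITWISE_INT is optimal among encodings that repeatedly split the set of values with a fresh flip.

Section 2 works through an example. Section 3 defines the encodings and states the theorem, and Section 4 states the by-product. Sections 5 and 6 cover related work and conclude. Appendix A contains the complete proofs.

## 2 Motivation

Take $b=3$, and suppose that earlier flips have narrowed the output down to

$$5=\mathtt{101},\qquad 6=\mathtt{110},\qquad 7=\mathtt{111}.$$

The leading bit is already decided and needs no node. The other two bits are undecided and are different functions of the remaining flips. We therefore expect the next flip to label $2=\lceil\log_2 3\rceil$ nodes.

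The sequential encoding rules out one value at a time, so its seven flips choose among $8,7,6,5,4,3,2$ values. The same rule predicts $3+3+3+3+2+2+1=17$ nodes. The bitwise encoding halves the range, so its seven flips choose among $8,4,4,2,2,2,2$ values, for a total of $11$ nodes.

The rule does not hold for every set of values. Choosing between $3=\mathtt{011}$ and $4=\mathtt{100}$ with a flip $x$ takes two nodes, one for $x$ and one for $\lnot x$. The sets arising in the two encodings are special: complementing suitable bit positions turns each of them into $\{0,\dots,m-1\}$.

## 3 Representing Integer Distributions

### 3.1 BDDs and Their Size

An ordered, multi-rooted BDD is an acyclic graph in which every node is reachable from a root. Terminals are labeled $0$ or $1$. Each decision node tests a variable and has one child for each outcome, and the tests along every path follow a fixed variable order. Each node thus computes a Boolean function.

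A BDD is *reduced* by applying two rules for as long as possible: bypass a node whose children coincide, and merge two nodes with the same label and the same children. We use the following standard result [Bryant, 1986; see also Wegener, 2000, Chapter 3].

**Canonicity.** *The reduced BDD depends only on the variable order and the functions at the roots, and its distinct nodes compute distinct functions.*

A program returning a $b$-bit integer *compiles to* the reduced BDD with one root per output bit. Its *size* is the number of decision nodes.

### 3.2 Integer Encodings

Fix $b\ge1$ and let $U=\{0,\dots,2^b-1\}$. Let $(v_j)_{j\in U}$ be nonnegative weights, not all zero, and write $v(I)=\sum_{j\in I}v_j$. A *splitting program* runs SPLIT($U$), using some fixed rule to partition a set $I$ into nonempty parts $I_1$ and $I_0$.

```
SPLIT(I):
    if I = {j}:                return j
    if flip(v(I_1) / v(I)):    return SPLIT(I_1)
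    else:                      return SPLIT(I_0)
```

Here `flip(p)` is an independent coin that is true with probability $p$. If $v(I)=0$, its bias may be chosen arbitrarily. We call the sets in the recursion tree *blocks*. The two encodings correspond to two rules.

- **CATEG_INT** takes $I_1=\{\min I\}$. Its non-singleton blocks are the final segments of $U$, one of each size $2,\dots,2^b$.
- **BITWISE_INT** takes $I_1$ to be the upper half of $I$. At depth $t$ it has $2^t$ blocks, each consisting of the $2^{b-t}$ integers with a given string of $t$ leading bits.

These are Algorithms 1 and 2 of Cao et al., with the offsets that they add on return carried down to the leaves. This changes neither the flips nor the returned value.

Each non-singleton block $I$ has its own flip variable $x_I$. As in Definitions 1 and 2 of Cao et al., a flip is a variable whatever its bias, so the BDD does not depend on $v$. Call a variable order *top-down* if each $x_I$ precedes the variables of the blocks below $I$. Flip evaluation order is top-down, because a guard is evaluated before its branches.

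**Proposition 1** (Cao et al., 2023). *Both encodings return each $j\in U$ with probability $v_j/v(U)$. In flip evaluation order, and indeed in any top-down order,*

- *CATEG_INT compiles to a BDD of size $b2^b-2^b+1=\Theta(b2^b)$;*
- *BITWISE_INT compiles to a BDD of size $2^{b+1}-b-2=\Theta(2^b)$.*

## 4 Optimality of the Bitwise Encoding

Counting one flip at a time also shows that no other splitting rule does better, even one that uses blocks other than intervals. The reason is that at least $\log_2 m$ bits are needed to tell $m$ values apart.

**Proposition 2.** *In any top-down order, every splitting program on $U$ compiles to a BDD of size at least $2^{b+1}-b-2$.*

This result plays no part in the proof of Proposition 1.

## 5 Related Work

*Integer encodings.* Proposition 1, with its exact counts, is due to Cao et al. [2023], who trace the sequential encoding to Sang et al. [2005]. Theirs is the only earlier proof we know. For each encoding separately, they prove correctness, specify the nodes and edges of a candidate BDD, argue that it is reduced, and verify its function by an induction on the state of an evaluation. These two inductions are the bulk of their proof and have no counterpart here. Our final sums are the same as theirs, and the witness $r\oplus2^k$ in Lemma 3 appears in their sequential analysis as the largest integer in which a given bit is zero.

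Programs that share flips between branches fall outside Proposition 2 and can be smaller for special distributions. Examples include the uniform encoding of Cao et al., flip-hoisting [Cheng et al., 2021], and bit blasting [Garg et al., 2024].

*Decision diagrams and trees.* Counting BDD nodes as distinct subfunctions is a classical method [Sieling and Wegener, 1993; Knuth, 2011, Section 7.1.4]. What we add is the count per flip that is common to both encodings. The calculation behind Proposition 2 is a version of the familiar fact that balanced trees minimize the product of subtree sizes; compare Fill [1996].

## 6 Conclusion

Both encodings use $2^b-1$ flips, and a flip with $m$ values still in play costs $\lceil\log_2 m\rceil$ nodes. In the sequential encoding, more than half of the flips face more than half of the range and cost $b$ nodes each. In the bitwise encoding, most flips sit near the leaves and the average cost is below two.

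## A Proofs

### A.1 Correctness and BDD Sizes (Proposition 1)

#### A.1.1 Preliminaries

Bit $k$ of an integer is the bit of weight $2^k$, and $\oplus$ is bitwise exclusive or.

For a block $I$, let $F_I$ be the value of SPLIT($I$) as a function of the flip variables. The variables along any path of the recursion tree are distinct and can be set freely, so $F_I$ takes exactly the values in $I$. Let $d(I)$ be the number of distinct nonconstant Boolean functions among the $b$ bits of $F_I$.

#### A.1.2 Correctness of the Encodings

**Lemma 1.** *Every splitting program returns $j$ with probability $v_j/v(U)$.*

*Proof.* If $v_j>0$, each step from a block $I$ to its child $J$ on the path to $\{j\}$ has probability $v(J)/v(I)$, and the product telescopes to $v_j/v(U)$. These probabilities already sum to $1$, so all other values have probability $0$. ∎

#### A.1.3 BDD Sizes of the Encodings

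**Lemma 2.** *In any top-down order, a splitting program compiles to a BDD of size $\sum_I d(I)$, where the sum is over all blocks.*

*Proof.* Take $b$ copies of the recursion tree, and in copy $k$ label each leaf $\{j\}$ with bit $k$ of $j$. This is an ordered BDD for the output, and its nodes compute the bits of the functions $F_I$. A reduction step replaces a node by another with the same function, so it preserves the set of functions computed. By canonicity, the size is therefore the number of distinct nonconstant functions among the bits of all the $F_I$.

It remains to show that no such function comes from two blocks. If a bit of $F_I$ does not depend on $x_I$, it equals the corresponding bit of both $F_{I_0}$ and $F_{I_1}$. These use disjoint sets of variables, so the bit is constant. Hence $x_I$ is the first variable on which a nonconstant bit of $F_I$ depends, and this identifies $I$. ∎

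**Lemma 3.** *Every block $I$ of CATEG_INT or BITWISE_INT satisfies*

$$d(I)=\#\{k\ge0 : 2^k<|I|\}=\lceil\log_2|I|\rceil .$$

*Proof.* With $r=\max I$, we have

$$I=\{\,r\oplus t : 0\le t<|I|\,\}.$$

Indeed, for a final segment of $U$, all bits of $r$ are $1$, so $r\oplus t=r-t$. Every other block, singletons included, is specified by its leading bits, and $r\oplus t$ runs through all settings of the remaining bits.

If $2^k\ge|I|$, then bit $k$ is zero in every such $t$, so bit $k$ of $F_I$ is constant. If $2^k<|I|$, then $F_I$ takes both values $r$ and $r\oplus2^k$. Between these two values, bit $k$ changes and no other bit does. So bit $k$ of $F_I$ is nonconstant and differs from every other bit of $F_I$. ∎

**Proof of Proposition 1.** Correctness is Lemma 1. By Lemmas 2 and 3, the size of either BDD is

$$\sum_{k=0}^{b-1}\#\{\text{blocks } I : |I|>2^k\}.$$

For CATEG_INT, the $k$th term counts one block of each size $2^k+1,\dots,2^b$. The size is therefore

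$$\sum_{k=0}^{b-1}\left(2^b-2^k\right)=b2^b-2^b+1.$$

For BITWISE_INT, the $k$th term counts the blocks of depth less than $b-k$. The size is therefore

$$\sum_{k=0}^{b-1}\left(2^{b-k}-1\right)=2^{b+1}-b-2. \qquad ∎$$

### A.2 Optimality (Proposition 2)

*Proof.* The $d(I)$ distinct nonconstant bits of $F_I$ determine its value, so $d(I)\ge\log_2|I|$.

We show by induction that the sum of $d$ over the subtree rooted at a block of size $m$ is at least $2m-2-\log_2m$. For $m=1$ the bound is $0$. If the block splits into parts of sizes $p$ and $q$, then $pq\le m^2/4$, so the sum is at least

$$\log_2m+\bigl(2m-4-\log_2(pq)\bigr)\ \ge\ 2m-2-\log_2m .$$

Take $m=2^b$ and apply Lemma 2. ∎
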